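# Faster Algorithms for Budgeted Network Problems with a Fixed Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Oriolo and Peis reduce several budgeted network problems to a parametric max flow problem, the Slope Problem. With $k$ parameters, their nested Discrete Newton method needs $O((m^2\log^2 n)^k)$ max flows. For every fixed $k$, and for non-negative concave piecewise linear capacities on a given box, we give a strongly polynomial Las Vegas algorithm whose total expected time is $m^{1+o(1)}\min\{m,n^{1.372}\}$. Here $n$ counts nodes, and $m$ counts nodes, arcs and linear pieces. On sparse networks this is within a factor $m^{o(1)}$ of the $O(mn)$ bound for a single max flow. We deduce faster strongly polynomial algorithms for (1) pseudo-approximating Network Interdiction with a fixed number of budgets; (2) pseudo-approximating Max Robust Flow; and (3) Chen's scheduling problem with a fixed number $k\ge2$ of parameters.

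## 1 Introduction

A parametric flow network is a directed graph $G=(V,E)$ on $n$ nodes, with a source $s$, a sink $t$, and capacities that depend on a vector $\lambda\in\mathbb R^k$. We let each capacity $c_e(\lambda)$ be either $+\infty$ or the minimum of a given list of affine functions, called its *pieces*. Write $q$ for $n$ plus the total number of pieces, and $m$ for $q$ plus the number of infinite arcs, no two of which are parallel. If each arc has a bounded number of pieces, then $m=\Theta(n+|E|)$. Wherever the capacities are non-negative, the max flow value equals the min cut capacity $\mathrm{cap}^*(\lambda)$, which is concave and piecewise linear.

The *Slope Problem* of McCormick, Oriolo and Peis [14] asks for a point at which the slopes of $\mathrm{cap}^*$ bracket a target $B\in\mathbb R^k$. We treat it as the problem of maximizing $\mathrm{cap}^*(\lambda)-B\cdot\lambda$ over a given box. Theorem 1 of [14], which builds on Radzik's analysis of Discrete Newton, solves the case $k=1$ with $O(m^2\log^2n)$ max flows. Theorem 4 of [14] nests the method, and so raises this count to the power $k$.

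Several other strongly polynomial methods bear on the problem.

(a) For one-parameter ratio problems, Discrete Newton takes $O(m)$ iterations in the case of maximum mean-weight cuts [19], and a look-ahead variant takes $O(m\log m)$ in general [8]. One max flow costs $O(mn)$ [18], or $qn^{\omega-1}m^{o(1)}$ with fast matrix multiplication [9]. Throughout, $\omega>2$ is any admissible matrix multiplication exponent, such as $2.372$. Even with $O(m)$ iterations per parameter, nesting would use $O(m^k)$ max flows.

(b) Multidimensional parametric search [7, 16] handles any fixed $k$. Each parameter multiplies its bound by the number of comparison rounds of a max flow algorithm, for which only polynomial bounds are known (see [11]).

(c) General linear programming has recently been shown to be strongly polynomial; see [12] and the work cited there. This covers all $k$, but the exponent in [12] is 50.

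(d) Small overheads are known in special cases: one parameter acting monotonically on source and sink arcs [10], and undirected *global* min cuts with fixed $k$ [1, 20].

We show that for every fixed $k$ the Slope Problem can be solved exactly, by a strongly polynomial Las Vegas algorithm, in expected time
$$q\cdot\min\{m,\,n^{\omega-1}\}\cdot m^{o(1)}\;\le\; m^{2+o(1)}.$$
The capacities must be non-negative on the box, but no monotonicity is needed. The exponent does not depend on $k$. For $k=1$ the bound beats $O(m)$ max flows by a factor of at least $n/m^{o(1)}$. When $q=O(n)$, it is within $m^{o(1)}$ of the bounds of [9, 18] for one non-parametric max flow. Our comparisons concern strongly polynomial bounds only, since weakly polynomial methods can be faster on small numbers. We obtain three applications.

1. For *Network Interdiction* with a fixed number of budgets, we compute the pseudo-approximation of Burch et al. [3] within the time above (Section 3).
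2. For *Max Robust Flow*, we compute the flow analyzed in [14] within the same time (Section 4).
3. For Chen's scheduling problem [5] with $n$ jobs and any fixed number of parameters, we find an optimum in expected time $O(n^{3.38})$ (Section 5).

We use three known tools: Megiddo's multidimensional search [15], Clarkson's sampling [6], and contraction of arcs with large flow, as in Orlin [17]. Fixing the order and magnitudes of parametric costs by point location appears in [1], and recursing on sampled groups of implicit constraints appears in Chan [4]. What is new is the way we form the groups. We keep a small pool of contracted networks and relax each one to a few large supplies. We then show that in every round some cut of an unknown optimal basis moves into a further contracted member of the pool.

## 2 The Window Algorithm

We solve a slightly more general problem. Let $\Pi\subset\mathbb R^{k+1}$ be a bounded polyhedron given by $O(1)$ inequalities, such that all capacities are non-negative for $(\lambda,z)\in\Pi$. For a linear function $\varphi$, consider
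$$\max\{\varphi(\lambda,z)\mid (\lambda,z)\in\Pi,\ z\le \mathrm{cap}^*(\lambda)\}.\tag{P}$$
The Slope Problem is the case $\varphi=z-B\cdot\lambda$, with a large enough range for $z$. The last constraint of (P) is the family of *cut inequalities* $z\le\sum_{e\in S}a_e(\lambda)$, where $S$ is an $s$–$t$ cut without infinite arcs and $a_e$ is a piece of $c_e$. Hidden constants and $o(1)$ terms may depend on $k$. Time counts arithmetic operations and comparisons.

**Certificates.** Change coordinates so that the variables form a vector $x\in\mathbb R^d$ whose first coordinate is the objective. Initially $d=k+1$. Order points lexicographically by $\prec$, with a symbol $-\infty$ below all points.

Each problem we meet consists of an explicit list $L_0$ of inequalities defining a bounded set, together with a finite implicit family of inequalities. Its *optimum* is its largest feasible point, or $-\infty$ if it has none. A *certificate* is a set of at most $d+1$ implicit inequalities that, together with $L_0$, have the same optimum. Certificates exist by Helly's theorem, because the points that satisfy $L_0$ and lie above the optimum form a convex set. To *solve* a problem is to find its optimum and a certificate. If all inequalities are in an explicit list $L$, enumeration does this in time $|L|^{O(1)}$, and we write $\mathrm{opt}(L)$ for the optimum.

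**Supply networks.** A *supply network* $N$ is a digraph with uncapacitated arcs and an affine function $b_v$ of $x$ at each node, where $\sum_v b_v\equiv0$. It has nodes $s$ and $t$, possibly equal, such that every node reaches $s$ and $t$ reaches every node. A *terminal* is a node with $b_v\not\equiv0$.

A node set $U$ is *closed* if no arc leaves it. Apart from the empty and full sets, which we call trivial, every closed set contains $s$ and misses $t$. The inequalities of $N$ are $b(U)(x)\le0$ for closed $U$, where $b(U)=\sum_{v\in U}b_v$. Define
$$\mathrm{def}_N(x)=\max\{b(U)(x)\mid U\text{ closed}\}\ge0 .$$
A *minor* of $N$ is obtained by contracting arcs and adding the functions of merged nodes. Its closed sets are the closed sets of $N$ that are unions of merged classes. We say that these sets *survive*.

Suppose that each finite arc $e$ of $G$ has a single piece $a_e$. Build a supply network on $V$, with one additional *arc node* for each finite arc, as follows.

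- Keep the infinite arcs of $G$. Add arcs from each arc node $e=(u,v)$ to $u$ and $v$, from $t$ to every other node, and from every other node of $V$ to $s$.
- Put $b_e=a_e$, and let $b_u$ be minus the sum of $a_e$ over the finite arcs leaving $u$. Then add $z$ to $b_s$ and subtract $z$ from $b_t$.

The nontrivial closed sets are the sets $U\cup F$, where $\delta^+(U)$ is an $s$–$t$ cut without infinite arcs and $F$ is a subset of the set $E[U]$ of finite arcs inside $U$. The inequality of such a set is
$$z\le a(\delta^+(U))+a(E[U]\setminus F).\tag{1}$$
Pieces are non-negative on $\Pi$, so there (1) is implied by the case $F=E[U]$, which is the cut inequality of $U$. Thus (P) becomes a problem on one supply network with $O(m)$ arcs and at most $q$ terminals. The Appendix reduces several pieces per arc to this case.

Every network below has at most $\mu=3m^2$ nodes and arcs in total. Lemmas 1–4 are proved in the Appendix.

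**Lemma 1.** *Let $N$ be a supply network of size $O(m)$ with at most $q'$ terminals, and let $x$ be a point. In $O(q'm\log m)$ time we can find a minor $N'$ and a closed set $U_0$ of $N$ such that:*

*(a) every closed $U$ with $b(U)(x)\ge0$ survives in $N'$;*

*(b) every node $K$ of $N'$ has $|b(K)(x)|\le2\mu\,\mathrm{def}_N(x)$;*

*(c) $b(U_0)(x)\ge\mathrm{def}_N(x)/2$.*

In particular, (c) tests whether $x$ is feasible for $N$, and gives a violated inequality if it is not.

**Probes.** While solving a problem we keep a list $L\supseteq L_0$ of its inequalities and the best feasible point $\bar x$ found so far. Initially $L=L_0$ and $\bar x=-\infty$. The *search region* is
$$R=\{x\mid x\text{ satisfies }L,\ x\succ\bar x\}.$$
It is convex, it only shrinks, and it contains every feasible point above $\bar x$. If $R$ ever becomes empty, then $\bar x=\mathrm{opt}(L)$ is the optimum. We then stop at once and extract a certificate from $L$.

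To *probe* a hyperplane $H$, solve the problem restricted to $H$. We restrict by eliminating the last variable that occurs in the equation of $H$, which preserves the lexicographic order and lowers $d$ by one. Add the unrestricted inequalities of the resulting certificate to $L$, and replace $\bar x$ by the restricted optimum if that is larger. Now $R\cap H=\emptyset$. So if $R$ is non-empty it lies strictly on one side of $H$, namely the side containing $\mathrm{opt}(L)$.

An affine function is *located* if it has a known constant sign on $R$, and this sign is zero only if the function is identically zero.

**Lemma 2** (from [15]). *With $O(1+\log h)$ probes and $O(h)$ other operations, we can locate $h$ given affine functions or make $R$ empty.*

**Lemma 3** (from [6]). *A problem given by a list $L$ and $h$ supply networks can be solved through an expected $O(1+\log h)$ subproblems. Each subproblem consists of $L$ and at most $6(d+1)^2$ of the networks, and is followed by at most $h$ feasibility tests.*

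**States and windows.** Fix an integer $g\ge4$, to be chosen later. A *call* of the algorithm receives a dimension $d$, a list $L_0$, at most $6(k+2)^2$ supply networks, and a *size* $q'$ that bounds the number of terminals in each network.

If $d=0$, Lemma 1 solves the problem. If $q'\le4$, we list all inequalities explicitly. There are at most 16 per network, since a closed set has the same inequality as the set reachable from its terminals. Otherwise put $p=\lceil q'/g\rceil$.

A *state* is a minor $N$ of an input network, with an index $j\ge0$. If $j>0$, it also carries an affine function $\tau$ inherited from its parent. We *prepare* each state once, as follows.

First locate all $b_v$, so that each $|b_v|$ is affine on $R$. If $j=0$ and $N$ has at most $p$ terminals, the state is *small*, and its *window* is $N$ itself. If $j=0$ and there are more terminals, sort the $|b_v|$ on $R$, *mark* the $p$ largest, and let $\tau$ be the $p$-th largest. Note that $\tau>0$ on $R$.

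For a state that is not small, put $\tau_j=(6\mu^2)^j\tau$, and locate $|b_v|-\tau_j$ and $|b_v|-5\mu^2\tau_j$ for all $v$. Call $v$ *heavy* if $|b_v|>\tau_j$ on $R$. There are two cases.

*The state is steep if it has a heavy node.* Its window has the same digraph and new functions $\hat b_v$. Keep $b_v$ at heavy nodes and put zero elsewhere. Then subtract $\mu\tau_j$ at $s$, and adjust the function at $t$ to make the total zero. For a nontrivial closed set $U$, the difference $b(U)-\hat b(U)$ is $\mu\tau_j$ plus the sum of $b_v$ over the non-heavy nodes of $U$. Hence every closed $U$ satisfies
$$\hat b(U)\le b(U)\le\hat b(U)+2\mu\tau_j\quad\text{on }R.\tag{2}$$

*The state is flat if it has no heavy node.* It has no window. Put $\epsilon=1/(7\mu^2)$. Use binary search with Lemma 2 to confine each ratio $b_v/\tau$ to an interval of length $\epsilon$ on $R$. Then apply Lemma 1 at $x^\circ=\mathrm{opt}(L)\in R$, and add the inequality of $U_0$ to $L$. Each ratio $b(U)/\tau$ varies by at most $\mu\epsilon$ on the old region. So every $x$ in the new region satisfies
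$$\frac{\mathrm{def}_N(x)}{\tau(x)}\le\frac{2\,b(U_0)(x^\circ)}{\tau(x^\circ)}+\mu\epsilon\le\frac{2\,b(U_0)(x)}{\tau(x)}+3\mu\epsilon\le3\mu\epsilon.\tag{3}$$

Now take a prepared state that is not small. Let $x\in R$, and suppose that $x$ satisfies the state's window if there is one. The *child at $x$* is the minor given by Lemma 1 at $x$. The child of a steep state has index $j+1$ and the same $\tau$. The child of a flat state has index 0. The input networks are states of index 0 with no parent.

**Lemma 4.** *Every window has at most $p+2$ terminals, every index is at most $\lceil\log_2p\rceil$, and no state has more than $J=2g(\lceil\log_2p\rceil+1)$ ancestors.*

**Rounds.** A contraction at $x$ may destroy a set that the certificate needs, so we keep parents along with their children. Keeping all children could double the pool in each round. We avoid this by labelling states with sets of rounds. Once points $x_1,\dots,x_\ell$ have been generated, call $I\subseteq\{1,\dots,\ell\}$ *realizable* if some affine function is positive at exactly those of these points whose indices lie in $I$. This is a linear feasibility test in $d+1$ variables.

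The pool starts with the input networks, the $i$-th having label $(i,\emptyset)$. Round $\ell=1,2,\dots$ has four steps.

1. Prepare all new states.
2. Use Lemma 3 to solve the problem given by $L$ and all windows in the pool. Its subproblems are recursive calls of size $p+2$. Let $x_\ell$ be the optimum.
3. If $x_\ell\succ\bar x$ and $x_\ell$ is feasible for the input networks, set $\bar x=x_\ell$. If now $x_\ell\preceq\bar x$, regard the sets in the certificate of Step 2 as closed sets of the input networks, add their inequalities to $L$, and stop.
4. For each non-small state with label $(i,I)$ such that $I\cup\{\ell\}$ is realizable, add its child at $x_\ell$ to the pool, with label $(i,I\cup\{\ell\})$.

In Step 4 the point $x_\ell$ lies in $R$ and satisfies all windows, as the definition of a child requires.

**Lemma 5.** *A call ends with $R=\emptyset$ after at most $(d+1)J+1$ rounds. Its pool has $(g\log m)^{O(1)}$ states.*

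*Proof.* Suppose that we stop in Step 3. By (2), a point of the new region would satisfy the old list $L$ and the window inequalities in the certificate of Step 2. It would then be at most $x_\ell\preceq\bar x$, which is impossible. So $R$ is empty.

To count rounds, let $x^*$ be the true optimum, and fix a certificate for it. Let $U$ be one of its sets, belonging to input network $i$, and put
$$I_\ell(U)=\{\ell'\le\ell\mid b(U)(x_{\ell'})>0\}.$$
We claim that after $\ell$ complete rounds, $U$ survives in a state labelled $(i,I_\ell(U))$. This holds for $\ell=0$. If $b(U)(x_\ell)\le0$, the previous state still serves. If $b(U)(x_\ell)>0$, the previous state is not small, because $x_\ell$ satisfies all inequalities of small states. The function $b(U)$ shows that $I_\ell(U)$ is realizable. So the child is created, and $U$ survives in it by Lemma 1(a). This proves the claim. The state has $|I_\ell(U)|$ ancestors, so $|I_\ell(U)|\le J$ by Lemma 4.

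Next, every round that reaches Step 4 has $x_\ell\succ x^*$. This is clear if $x^*=\bar x$. Otherwise $x^*\in R$, so $x^*$ satisfies $L$ and, by (2), all windows. Thus $x^*\preceq x_\ell$, and equality is excluded because $x_\ell$ is infeasible.

Since $x_\ell$ satisfies $L_0$, it therefore violates one of the at most $d+1$ inequalities of the fixed certificate. Each of them is violated in at most $J$ complete rounds, which gives the bound on rounds.

Finally, $\ell$ points define $\ell$ hyperplanes in the $(d+1)$-dimensional space of affine functions. So there are $O(\ell^{d+1})$ realizable sets, and round $\ell$ creates $O(\ell^{d+1})$ states. □

A call therefore makes an expected $O(g\log^2m)$ calls that are about $g$ times smaller. It also makes $(g\log m)^{O(1)}$ probes, but any chain of nested calls contains at most $k+1$ probes. Choosing $g$ to balance these costs gives our main result. The details are in the Appendix.

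**Theorem 1.** *Fix $k$. Let $\Pi$ be bounded and given by $O(1)$ inequalities, and let all capacities be non-negative on $\Pi$. There is a Las Vegas algorithm that finds an optimal vertex of (P), or reports infeasibility, together with a certificate of at most $k+2$ cut inequalities. It can be implemented to run in expected time*

*(a) $qm\cdot2^{O(\sqrt{\log m\log\log m})}$, using augmenting paths, contractions and computations in fixed dimension; or*

*(b) $qn^{\omega-1}m^{o(1)}$.*

*On rational input, all numbers computed have polynomial size.*

## 3 Network Interdiction

Let the capacities $c_e\ge0$ be finite constants. An attacker has $k$ resources with budgets $B_i>0$. Removing a fraction $y_{ie}$ of arc $e$ with resource $i$ costs $r_{ie}y_{ie}$, where $r_{ie}>0$ and $\sum_iy_{ie}\le1$. Let $C^*$ be the least max flow value that an attack within the budgets can leave. The guarantee below is that of Burch et al. [3], and its connection with the Slope Problem is from [14]. Our contribution is the running time.

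**Corollary 1.** *Fix $k$, let $\alpha>0$, and suppose that $C^*>0$. In expected time $m^{1+o(1)}\min\{m,n^{\omega-1}\}$ we can find an attack that removes whole arcs, spends $\hat B_i$ of resource $i$, and leaves max flow value $\hat C$, where*
$$\sum_{i=1}^k\frac{\hat B_i}{B_i}+\alpha\frac{\hat C}{C^*}\le k+\alpha .$$

*Proof.* Put $c_e(\lambda)=\min\{c_e,r_{1e}\lambda_1,\dots,r_{ke}\lambda_k\}$. Use Theorem 1 to maximize $z-B\cdot\lambda$, with $\Pi$ given by $0\le\lambda_i\le1+\max_ec_e/r_{ie}$ and $-1\le z\le c(E)+1$.

Each inequality in the certificate chooses a cut and a piece for each arc of that cut. It thus describes an attack, which removes $e$ with resource $i$ when the chosen piece is $r_{ie}\lambda_i$. Write the $j$-th inequality as $z\le C_j+\sum_iB_{ji}\lambda_i$. Its attack spends $B_{ji}$ of resource $i$ and leaves a flow of value at most $C_j$.

At the optimum, $z=\mathrm{cap}^*(\lambda)$. Also $\lambda_i\le\max_ec_e/r_{ie}$, since larger values change no capacity and lower the objective. So all bounds of $\Pi$ other than $\lambda\ge0$ are slack. LP duality for the certificate gives convex multipliers $\theta_j$ with
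$$\sum_j\theta_jB_{ji}\le B_i\ \text{ for all } i,\qquad \sum_j\theta_jC_j=\mathrm{cap}^*(\lambda)-B\cdot\lambda .$$
For an optimal attack $y$ we have $c_e(\lambda)\le(1-\sum_iy_{ie})c_e+\sum_iy_{ie}r_{ie}\lambda_i$. Summing over a min cut of the attacked network gives $\mathrm{cap}^*(\lambda)\le C^*+B\cdot\lambda$. So the $\theta$-average of $\sum_iB_{ji}/B_i+\alpha C_j/C^*$ is at most $k+\alpha$.

To choose an attack without knowing $C^*$, let $C'=\sum_j\theta_jC_j\le C^*$. If $C'>0$, take the $j$ that minimizes this expression with $C'$ in place of $C^*$; the same average bound holds. If $C'=0$, minimize $\sum_iB_{ji}/B_i$ over the $j$ with $\theta_j>0$. □

## 4 Max Robust Flow (MRF)

In MRF a flow on paths is fixed before the attack and cannot be rerouted. Theorem 3 of [14] gives a pseudo-approximation guarantee for any path decomposition of a max flow under the capacities $\min\{c_e,r_e\bar\lambda\}$, where $\bar\lambda$ solves the Slope Problem.

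For finite capacities, positive removal costs and a positive budget, this is the instance of Section 3 with $k=1$. Once $\bar\lambda$ is known, the max flow and its decomposition take $O(mn)$ time [18]. So this robust flow can be computed in expected time $m^{1+o(1)}\min\{m,n^{\omega-1}\}$. The strongly polynomial bound that follows from [14] and [18] is $O(m^3n\log^2n)$.

## 5 Chen-Type Scheduling Problems

Here $n$ jobs with release dates and due dates are to be scheduled preemptively on identical machines. Paying $\lambda\in\mathbb R^k_{\ge0}$ reduces the processing time of job $j$ to $\max(0,p_j-a_j\cdot\lambda)$, where $p_j\ge0$ and $a_j\ge0$. We want to minimize $\sum_i\lambda_i$ subject to the existence of a schedule. A schedule exists exactly when all jobs can send their processing times to $t$ in the standard job–interval network, which has $O(n)$ nodes and $O(n^2)$ arcs [5, 13, 14].

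Let $P=\max_jp_j$. Give each arc $(s,j)$ capacity $P$, and add an arc $(j,t)$ of capacity $P-p_j+a_j\cdot\lambda\ge0$. A flow of value $nP$ exists exactly when all jobs can send their processing times through the interval nodes. We may bound $\lambda_i$ by the largest ratio $p_j/a_{ji}$ with $a_{ji}>0$, or by 0 if there is no such ratio. Fixing $z=nP$ gives an instance of (P), and Theorem 1(b) applies.

**Corollary 2.** *For fixed $k$, this scheduling problem can be solved in strongly polynomial expected time $n^{\omega+1+o(1)}$, and hence in expected time $O(n^{3.38})$.*

On this network Theorem 4 of [14] gives $\tilde O(n^{4k+3})$. For $k=1$ the monotone methods of [10, 13] remain faster than ours.

## 6 Extensions

**Node capacities.** Suppose that only nodes have finite capacities, each with a bounded number of pieces. Splitting nodes gives $q=O(n)$. For fixed $k$, Theorem 1 then takes expected time $\min\{mn,n^\omega\}\,n^{o(1)}$. At every density this is within $n^{o(1)}$ of the bounds of [9, 18] for one max flow.

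**Open questions.** Our constants grow with $k$, so the question in [14] about a combinatorial algorithm for unbounded $k$ is not settled here. Randomness enters only through Lemma 3, and we do not know whether it can be removed at this running time. We also do not know whether time $m^{1+o(1)}n$ is possible for every fixed $k$ on dense networks in which all arcs have finite capacity.

## Appendix

### How to contract a supply network

**Proof of Lemma 1.** Write $\beta_v=b_v(x)$. For an arc flow $f\ge0$, let
$$\eta_v=\beta_v-f(\delta^+(v))+f(\delta^-(v)),\qquad\Delta=\sum_v\max(\eta_v,0).$$
The $\eta_v$ sum to zero, so $|\eta(K)|\le\Delta$ for every node set $K$. For closed $U$,
$$\beta(U)=\eta(U)-f(\delta^-(U))\le\Delta-f(\delta^-(U)).\tag{4}$$
In particular $\mathrm{def}_N(x)\le\Delta$.

Suppose that we contract all arcs with flow greater than $\Delta$. By (4), no such arc enters a closed set with $\beta(U)\ge0$. All these sets survive, and so the deficiency at $x$ is unchanged. Every arc between different classes carries at most $\Delta$, so each class $K$ has
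$$|\beta(K)|\le|\eta(K)|+(\mu-1)\Delta\le\mu\Delta.\tag{5}$$

We apply this operation repeatedly. Let $a=\max_v|\beta_v|$ in the current minor. If $a=0$, the deficiency is zero, and we stop with $U_0=\emptyset$. Otherwise put $\gamma=a/\mu^6$, and round each $\beta_v$ toward zero to a multiple of $\gamma$. Connect a new source to the positive nodes and the negative nodes to a new sink, using the absolute rounded values as capacities. Compute a max flow, and let $f$ be its restriction to the network.

Let $U_0$ be the set of network nodes reachable from the new source in the residual graph. It is closed, and $f$ sends nothing into it. Sink arcs inside $U_0$ and source arcs outside $U_0$ are saturated. Hence $\eta_v\ge-\gamma$ on $U_0$ and $\eta_v\le\gamma$ elsewhere, which gives
$$\beta(U_0)=\eta(U_0)\ge\Delta-\mu\gamma .$$
Now contract as above. If $\Delta\ge2\mu\gamma$, we stop. Then $\beta(U_0)\ge\Delta/2$, so (4) gives (c) and (5) gives (b). Otherwise, by (5), the next value of $a$ is less than $2\mu^2\gamma\le a/\mu^3$, and we repeat. Property (a) holds throughout.

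For the running time, call a node *active* in an iteration if $|\beta_v|\ge\gamma$. Suppose that $h\ge1$ nodes are active. In units of $\gamma$, the flow problem has $h$ finite arcs, with integer capacities at most $\mu^6$. Binary search finds each capacity in $O(\log m)$ steps. Bit scaling solves the flow problem in $O(\log m)$ stages of at most $h$ augmentations each. So the iteration takes $O(hm\log m)$ time.

Identify an active node with the set of original terminals it contains; this set determines its weight. Over the whole procedure these sets form a laminar family, so there are fewer than $2q'$ of them. Two iterations after a set is first active, $a$ is below its absolute weight, and so the set no longer occurs. Thus the values of $h$ sum to at most $4q'$. □

### Proofs of Section 2

**Proof of Lemma 2.** Megiddo's multidimensional search [15] is the following deterministic procedure in fixed dimension. It is given $h$ hyperplanes and an oracle that reports the position of an unknown point relative to any hyperplane. With $O(1)$ queries and $O(h)$ operations it determines the position of the point relative to a constant fraction of the given hyperplanes. Repeating this determines all positions with $O(1+\log h)$ queries and $O(h)$ operations. Each queried hyperplane is obtained from $O(1)$ of the given ones by $O(1)$ arithmetic operations.

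Run this procedure on the zero sets of the non-constant functions, and answer each query by a probe. Suppose that $R$ stays non-empty. Then all answers are correct for every point of the final region, and hence so is the output. The answers are strict inequalities, so the output is also correct on a neighborhood of such a point. Therefore no non-constant function receives the sign zero. □

**Proof of Lemma 3.** This is Clarkson's reweighting argument [6], with networks in place of single constraints. Put $D=d+1$, and give each network weight 1. Draw $6D^2$ networks independently with probabilities proportional to the weights, and solve the sampled subproblem. If its optimum is $-\infty$ or satisfies all networks, return it with its certificate. Otherwise, if the violated networks have at most a $1/(3D)$ fraction of the total weight, double their weights. Then repeat.

Among $6D^2+1$ independent draws, at most $D$ have the property that deleting that draw changes the optimum, because a certificate uses at most $D$ draws. By symmetry, the expected weight fraction of violated networks is at most $D/(6D^2+1)<1/(6D)$. So each iteration stops or doubles with probability at least $1/2$.

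Fix at most $D$ networks that contain a certificate for the whole problem. Each doubling includes one of them. After $u$ doublings we therefore have $2^{u/D}\le h\,e^{u/(3D)}$, so $u=O(\log h)$. □

**Proof of Lemma 4.** Consider a steep state of index $j$ and its child at $x$. By (2), $\mathrm{def}_N(x)\le2\mu\tau_j(x)$. By Lemma 1(b), each node $K$ of the child has $|b(K)(x)|\le4\mu^2\tau_j(x)$.

If $K$ contains no heavy node of the parent, then $|b(K)|\le\mu\tau_j$ on $R$. If it contains exactly one, say $v$, then
$$|b_v(x)|\le(4\mu^2+\mu)\tau_j(x)\le5\mu^2\tau_j(x).$$
We located $|b_v|-5\mu^2\tau_j$, and $x\in R$, so $|b_v|\le5\mu^2\tau_j$ on all of $R$. Hence $|b(K)|\le6\mu^2\tau_j=\tau_{j+1}$ on $R$. In both cases $K$ is not heavy in the child. So the child has at most half as many heavy nodes as its parent.

A non-small state of index 0 has fewer than $p$ heavy nodes. A state of index $j>0$ therefore has fewer than $p/2^j$. This proves the bounds on windows and indices.

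Now divide a line of descent into *phases*, starting a new phase at each state of index 0. A phase has at most $\lceil\log_2p\rceil+1$ states. Suppose that a phase starts at $N_0$ and ends at a flat state whose child at $x$ is $N_1$. By (3) and Lemma 1(b), every node $K$ of $N_1$ has
$$|b(K)(x)|\le6\mu^2\epsilon\,\tau(x)<\tau(x).$$
Each of the $p$ marked terminals $v$ of $N_0$ has $|b_v(x)|\ge\tau(x)$, because $R$ has only shrunk since they were marked. So each of them shares its class with another terminal of $N_0$. Merging $u\ge2$ terminals removes at least $u/2$ terminals. Thus $N_1$ has at least $p/2$ fewer terminals than $N_0$.

A state of index 0 with a child has more than $p$ terminals. So the ancestors of any state belong to at most $2q'/p\le2g$ phases, and they number at most $J$. □

**Proof of Theorem 1(a).** Correctness of a call follows from Lemma 5, by induction on its dimension and size. It remains to bound the time, to allow several pieces per arc, and to bound the size of numbers. Below, $\rho$ denotes a quantity of the form $(g\log m)^{O(1)}$.

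*Time.* Refer to the calls made in Step 2 as *sample calls*. A sample call has size at most $q'/g+3$. Since $g\ge4$, the size after $i$ nested sample calls is at most $q/g^i+4$. So a chain of nested calls contains at most $T=\lfloor\log_gq\rfloor+1$ sample calls. It contains at most $k+1$ probes, since each lowers the dimension.

Preparing a state uses Lemma 2 $O(\log^2m)$ times. Indeed, we sort with Batcher's network [2], which has $O(\log^2m)$ layers, and locate each layer in one batch. In a flat state the ratios start in an interval of length $2(6\mu^2)^j$ with $j=O(\log m)$. So $O(\log^2m)$ halvings suffice, each done for all nodes in one batch.

By Lemma 5, a call makes at most $\rho$ probes and adds at most $\rho$ inequalities to its list. The recursion has depth $O(\log m)$, so all lists have length at most $\rho$. Every explicit linear program, including each realizability test, then takes time at most $\rho$.

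Let $W=m\log m$. In a call of size $q'$, applying Lemma 1 or building a window costs $O(q'W)$. The expected work of the call, apart from recursion, is thus at most $\rho q'W$. By Lemmas 3 and 5, its expected number of sample calls is at most $cg\log^2m$, for a constant $c\ge1$.

These bounds hold for every input to a call. So the expected number of calls reached through $i$ sample calls and $j$ probes is at most $\binom{i+j}{j}(cg\log^2m)^i\rho^j$. Since $g^T\le gq$, the total expected time is at most
$$\sum_{i=0}^{T}\sum_{j=0}^{k+1}\binom{i+j}{j}(cg\log^2m)^i\rho^{\,j+1}\Big(\frac q{g^i}+4\Big)W\;\le\; qW\,(c\log^2m)^T(g\log m)^{O(1)} .$$
Choose $\log g=\Theta(\sqrt{\log m\log\log m})$. The bound becomes
$$qW\cdot2^{O(\sqrt{\log m\log\log m})}.\tag{6}$$

*Several pieces.* Probes and Lemma 2 apply to any implicit family, so we may use them directly on (P) with its cut inequalities. Run a knockout tournament among the pieces of each arc, for all arcs at once. This uses Lemma 2 $O(\log m)$ times, and each probe invokes the present procedure in one dimension less. In dimension zero the pieces are compared directly. Unless $R$ becomes empty, we obtain for each finite arc a piece $a_e$ that equals $c_e$ on $R$.

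Now solve the one-piece problem with capacities $a_e$ and explicit list $L$, and let $x'$ be its optimum. If $x'\succ\bar x$, then $x'\in R$, so $x'$ is feasible for (P), and we set $\bar x=x'$. For each nontrivial set $U\cup F$ in the certificate, add the cut inequality $z\le a(\delta^+(U))$ to $L$. These inequalities imply the corresponding inequalities (1) on $\Pi$. So every point satisfying $L$ is at most $x'\preceq\bar x$, and $R$ is empty. In all we solve $(\log m)^{O(1)}$ one-piece problems, a factor that (6) absorbs.

*Size of numbers.* Clear the denominators of the input. The data of a sample call are integer combinations of the data of its parent, and their bit length is larger by at most $O(\log^2m)$. The same holds for the functions that we locate.

A probed hyperplane comes from $O(1)$ located functions by $O(1)$ operations. Give it integer coefficients, eliminate a variable, and multiply all functions by the absolute value of that variable's coefficient. This keeps the data integral and multiplies the bit length by a constant. It happens at most $k+1$ times along any chain of calls.

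The points $x_\ell$, $x^\circ$ and $\bar x$ are vertices of systems with such coefficients in fixed dimension. Their coordinates never enter the coefficients of a recursive call. Within Lemma 1, weights are sums of the numbers $b_v(x)$, and flows are polynomially bounded multiples of $\gamma$. So all numbers have polynomial size. □

### Further details about dense networks

**Proof of Theorem 1(b).** By (6), it suffices to implement Lemma 1 and the construction of windows with $W=n^{\omega-1}m^{o(1)}$. We use Theorem 1.1 of [9]. It states that a max flow in a network with $\nu$ nodes, in which nodes and finite-capacity arcs together number at most $m_c$, can be computed deterministically in strongly polynomial time $\tilde O(\nu^{\omega-1}m_c+\nu m_c^{1+o(1)})$.

We keep every network in a call of size $q'$ in the following form, with no loops or parallel arcs.

- There are at most $\nu=\min\{n,2q'+2\}$ *core* nodes, including $s$ and $t$, and at most $q'$ arc nodes.
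- Node $t$ has an arc to every other node.
- Apart from its arc from $t$, an arc node has only one or two outgoing arcs, which go to core nodes.

The initial network has this form, with core $V$. Contraction preserves it if we count as a core node any class that contains one. Such a network has size $O(\nu^2+q')$, and at most $\mu$ nodes and arcs.

*Windows.* Before passing a window to a sample call, delete its non-terminal arc nodes. Of the core nodes, keep only $s$, $t$, the terminals, and the out-neighbors of the remaining arc nodes. At most $2(p+2)+2$ core nodes remain. Join one to another whenever it reaches the other in the window.

A path through an arc node comes from $t$, which has direct arcs to all nodes. So these new arcs are found by one transitive closure on the core, in time $\tilde O(\nu^\omega)\le\tilde O(q'n^{\omega-1})$. Reachability among the kept nodes is unchanged, and deleted nodes have function zero. So the inequalities are unchanged. We lift a closed set back by taking all nodes reachable from it.

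*Lemma 1.* Use the notation of its proof. Supply each arc node $e$ with $\beta_e<0$ from $t$, sending $-\beta_e$ units. If $\beta_e\ge0$, send $\beta_e$ from $e$ to its first out-neighbor $u$. If it has a second out-neighbor $v$, also introduce an auxiliary arc $(u,v)$ of capacity $\beta_e$. Flow on this auxiliary arc stands for flow diverted from $(e,u)$ to $(e,v)$. All remaining supplies and demands now lie on the core. Attach a new source and sink to them, and compute an exact max flow by [9]. Here $m_c=O(q')$, so this takes time $q'n^{\omega-1}m^{o(1)}$.

Translating back gives a flow $f\ge0$ with $\eta=0$ at all arc nodes. If $\Delta=0$, take $U_0=\emptyset$. Otherwise let $Y$ be the set of core nodes reachable from the new source in the residual graph. Then $\eta\ge0$ on $Y$ and $\eta\le0$ on the other core nodes. Some core node has $\eta<0$, and $t$ has uncapacitated arcs to all nodes, so $t\notin Y$.

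Let $U_0$ consist of $Y$ and the arc nodes with $\beta_e\ge0$ whose out-neighbors all lie in $Y$. This set is closed. No core arc carries flow into $Y$. Auxiliary arcs leaving $Y$ are saturated and those entering $Y$ are empty, so no excluded arc node sends flow into $U_0$. The arcs from $t$ to included arc nodes carry no flow either. Hence $\beta(U_0)=\eta(U_0)=\Delta$.

By (4), $\Delta=\mathrm{def}_N(x)$. A single contraction of the arcs with flow greater than $\Delta$ now gives all of Lemma 1, by (4) and (5). □
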